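# Flattening the Wild: Non-blocking Averaging Changes the Time Scale of Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Hogwild!-style training averages snapshots of the local models in the background and adds the resulting correction in place. It has been reported to generalize better than synchronous training, but the explanation that asynchrony favors flat minima has remained heuristic. For blocking local SGD, the best known gain in the speed of the drift toward flat minima is a factor of the number of workers.

We prove that non-blocking averaging changes the exponent of this speed. We assume a smooth loss, a start on a non-degenerate manifold of minimizers, and a step size $\alpha\to0$. Timing is independent of the samples, and back-to-back averaging rounds each last slightly more than $\alpha^{-1}\log(1/\alpha)$ local steps. The rescaled disagreement between workers then converges to a diffusion normal to the manifold, which drives the averaged model along the manifold on a time scale of $\tilde O(\alpha^{-3/2})$ steps. For sequential workers in lock step, every fixed schedule of blocking averaging needs $\Omega(\alpha^{-2})$ steps, and no fixed schedule of in-place averaging beats the exponent $3/2$. Under label noise and with many workers, the limit descends the log-determinant of the Hessian. Finally, we give a one-sparse regression problem with label noise on which three non-blocking workers reach arbitrarily small test loss from three examples, while the gradient flows of all convex nondecreasing spectral penalties of the Hessian fail.

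## 1 Introduction

With a constant step size $\alpha$, stochastic gradient descent (SGD) minimizes a loss $f:\mathbb R^d\to\mathbb R$ through the iteration

$$x_{k+1}=x_k-\alpha\tilde\nabla f(x_k),\qquad \mathbb E[\tilde\nabla f(x)]=\nabla f(x).\tag{1}$$

The minimizers of an overparameterized loss typically form a manifold $\Gamma$. After SGD reaches $\Gamma$, gradient noise keeps moving it along $\Gamma$. This *implicit bias* unfolds over $\alpha^{-2}$ steps, and under label noise it decreases the trace of the Hessian [4, 5, 6].

In distributed training, local SGD lets $Q$ workers run (1) separately and periodically stops them to average their models. It can generalize better than minibatch SGD [3]. Gu et al. [8, 9] explained this by showing that its drift along $\Gamma$ is up to $Q$ times stronger. The time scale remains $\alpha^{-2}$.

Chatterjee, Kungurtsev and Alistarh [1] proposed LAP-SGD, in which the workers never stop. Each runs Hogwild! [2] on a shared local model. A background process takes a snapshot, averages it across the workers, and adds the difference between the average and the snapshot to the live model. They observed test accuracies above those of local SGD, and suggested that gradients made stale by averaging supply useful noise. Their arguments for this are heuristic. They leave open whether non-blocking averaging can regularize in a way that blocking averaging cannot.

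We show that it can, in the small step size limit with slow communication and a start on $\Gamma$.

1. **A new limit.** Over $\tilde O(\alpha^{-3/2})$ steps, LAP-SGD converges to a system in which the disagreement between workers diffuses and determines the *velocity* of the averaged model. The excess training loss of that model stays $\tilde O(\alpha)$ (Theorem 4.1).
2. **Sharp exponents.** For sequential workers in lock step and fixed schedules, blocking averaging needs $\Omega(\alpha^{-2})$ steps to move a constant distance. In-place averaging needs at least $\alpha^{-3/2+o(1)}$ (Theorem 4.3).
3. **A different regularizer.** Under label noise and as $Q\to\infty$, the limit follows the gradient flow of the Hessian log-determinant (Corollary 4.2). On one explicit learning problem, the new dynamics give a generalization advantage for every $Q\ge3$ (Theorem 6.1).

| Averaging | Steps to move along $\Gamma$ | Penalty under label noise |
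|---|---|---|
| Minibatch SGD [6] | $\Theta(\alpha^{-2})$ | Hessian trace |
| Local SGD [8, 9] | $\Theta(\alpha^{-2})$ | convex in the Hessian |
| Any blocking schedule (here) | $\Omega(\alpha^{-2})$ | |
| Any in-place schedule (here) | $\ge\alpha^{-3/2+o(1)}$ | |
| LAP-SGD with long rounds (here) | $\tilde O(\alpha^{-3/2})$ | log-determinant, as $Q\to\infty$ |

*Table 1: Steps per worker for fixed $Q$. The upper bounds require a nonzero drift at the starting point.*

## 2 System and Optimization Model

There are $Q\ge2$ workers. Worker $q$ holds a model $x^q\in\mathbb R^d$, shared by its updater processes and one averaging process. Reads and additions are atomic on each index $x^q[e]$ separately. We use the following assumptions, which are customary in the study of implicit bias [6, 8].

**Smoothness.** The loss $f$ is $C^\infty$.

**Manifold of minimizers.** $\Gamma\subset\mathbb R^d$ is a smooth embedded submanifold of codimension $m\ge1$. It consists of local minimizers with a common value, and $\nabla^2f$ has rank $m$ on $\Gamma$.

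**Noise.** All processes draw independent minibatches from one distribution. The stochastic gradient is unbiased, is bounded on bounded sets, and has a smooth covariance $\Sigma(x)$.

**Initialization.** All local models start at the same $\zeta_0\in\Gamma$.

We speak of *label noise* when $\Sigma=\sigma^2\nabla^2f$ on $\Gamma$ for some $\sigma>0$. This holds for interpolating least squares with freshly perturbed labels [6].

| Notation | Description |
|---|---|
| $H$, $\det^+H$ | Hessian at $\zeta\in\Gamma$, product of its nonzero eigenvalues |
| $P$, $N$ | Orthogonal projections onto the tangent space $\ker H$ and the normal space |
| $\nabla_\Gamma$, $\pi$ | Gradient along $\Gamma$, nearest-point projection onto $\Gamma$ |
| $\nabla^3f[Y]$, $\nabla^3f[u,v]$ | The vector $(\langle\partial_e\nabla^2f,Y\rangle)_e$, its value at $Y=uv^\top$ |
| $\bar u$ | Average of $u^1,\dots,u^Q$ over the workers |

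*Table 2: Notation.*

Unless stated otherwise, $f$ and $Q$ are fixed and $\alpha\to0$. The symbol $\tilde O$ hides powers of $\log(1/\alpha)$.

## 3 Algorithm

> **Algorithm 1: LAP-SGD [1] on worker $q$, with back-to-back rounds.**
>
> *Each updater process repeats:*
> 1. Read $x^q$ index by index into $v$.
> 2. Draw a minibatch and compute $\tilde\nabla f(v)$.
> 3. Add $-\alpha\tilde\nabla f(v)$ to $x^q$ index by index.
>
> *The averaging process, for $j=0,1,\dots$:*
> 1. Read $x^q$ index by index into $s_j^q$.
> 2. Obtain $\bar s_j$ by an all-reduce.
> 3. Add the correction $\Delta_j^q=\bar s_j-s_j^q$ to $x^q$ index by index.

**Synchronization frequency.** In [1], a new snapshot is taken once a prescribed number of updates has passed since the previous one. Whenever the all-reduce lasts longer than that, the rounds run back to back, as above.

**Discussion on the correction.** The following intuition guides the analysis. Suppose a worker's snapshot deviates from the average by a normal vector $\delta$. During a long all-reduce, its gradient steps remove this deviation. The correction $-\delta$ then arrives and recreates it with the opposite sign.

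The disagreement therefore accumulates noise of size $\alpha^{1/2}$ in every round, reaching $\|\delta\|^2\approx\alpha j$ after $j$ rounds. Each descent back to $\Gamma$ shifts the worker along $\Gamma$ by order $\|\delta\|^2$. These shifts add up to $\alpha j^2$, which is of order one at $j\approx\alpha^{-1/2}$.

## 4 Convergence Theory

**Minor iteration view.** Round $j$ on worker $q$ consists of the gradients whose minibatches are drawn after correction $j-1$ is fully written and before correction $j$ is. Number them $k=0,\dots,K_j^q-1$ in the order of drawing, and let $v_{j,k}^q$ be the vectors read. Starting from $w_{0,0}^q=\zeta_0$, define

$$w_{j,k+1}^q=w_{j,k}^q-\alpha\tilde\nabla f(v_{j,k}^q),\qquad w_{j+1,0}^q=w_{j,K_j^q}^q+\Delta_j^q.\tag{2}$$

**Major iteration view.** The averaged model and the disagreements are

$$\bar x_j=\frac1Q\sum_qw_{j,0}^q,\qquad\delta_j^q=w_{j,0}^q-\bar x_j.$$

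An *operation* is either one updater iteration, or the work of the averaging process from the start of writing correction $j-1$ to the end of snapshot $j$. For $j=0$, the latter begins at the start of the run.

**Assumption 4.1.** The timing of all processes is fixed independently of the minibatches. Each operation overlaps at most $\tau\le\alpha^{-1/5}$ updater iterations on its worker. The round lengths satisfy

$$\frac{\alpha\min_{j,q}K_j^q}{\log(1/\alpha)}\to\infty,\qquad \bar K:=\max_{j,q}K_j^q=\tilde O(1/\alpha).$$

Workers may have different speeds, and latencies may vary between rounds.

**Lemma 4.1 (Elastic consistency).** Under Assumption 4.1, suppose all stochastic gradients have norm at most $M$, and let $\alpha$ be small. Then $\|s_j^q-w_{j,0}^q\|\le\alpha\tau M$. Also $\|v_{j,k}^q-w_{j,k}^q\|\le\alpha\tau M$, except for at most $2\tau$ indices $k$ per round. For those indices, the bound increases by $\|\Delta_{j-1}^q\|+\|\Delta_j^q\|$, where $\Delta_{-1}^q=0$.

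In particular, $\bar x_j$ is within $\alpha\tau M$ of the vector that the all-reduce returns.

**The limit system.** For $\zeta\in\Gamma$ and a symmetric matrix $C$, put

$$S(\zeta)=\int_0^\infty e^{-sH}N\Sigma Ne^{-sH}ds,\qquad V_\zeta[C]=-\frac12P\,\nabla^3f\Big[\int_0^\infty e^{-sH}NCNe^{-sH}ds\Big].$$

Let $W^1,\dots,W^Q$ be independent standard Brownian motions in $\mathbb R^d$. With $\zeta(0)=\zeta_0$ and $B^q(0)=0$, consider

$$\begin{aligned}d\zeta&=V_\zeta[C]\,dt,\qquad C=\frac1Q\sum_qB^q(B^q)^\top,\\ dB^q&=\dot NB^q\,dt+S(\zeta)^{1/2}(dW^q-d\bar W).\end{aligned}\tag{3}$$

Here $\dot N=DN(\zeta)[V_\zeta[C]]$ is the time derivative of $N(\zeta(t))$. The term $\dot NB^q$ is parallel transport, which keeps $B^q$ normal to $\Gamma$. By Lemma A.2, the system has a unique solution for as long as $\zeta$ stays in any compact subset of $\Gamma$.

**Theorem 4.1.** Let the assumptions of Section 2 and Assumption 4.1 hold. Fix $t_0,\varepsilon>0$ and a compact set $\mathcal Z\subset\Gamma$ containing $\zeta_0$. Let $t_{\mathcal Z}$ be the exit time of $\zeta$ from $\mathcal Z$. For all small $\alpha$, Algorithm 1 and (3) can be coupled so that the following holds with probability at least $1-\varepsilon$. For all $t\le t_0\wedge t_{\mathcal Z}$, all $q$, and $j=\lfloor t/\sqrt\alpha\rfloor$,

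$$\|\bar x_j-\zeta(t)\|\le\varepsilon,\qquad\|(-1)^j\alpha^{-1/4}\delta_j^q-B^q(t)\|\le\varepsilon,\qquad f(\bar x_j)-f(\zeta_0)=\tilde O(\alpha).$$

One unit of $t$ costs $\tilde O(\alpha^{-3/2})$ steps per worker. The difficulty is that the recursion for $\delta_j^q$ has no contraction, so normal errors of order $\|\delta\|^3$ per round would already change the limit. We show that parallel transport is the only effect of that order. The proof is in Appendix A.

**Corollary 4.2.** Assume label noise, and let $z$ solve $\dot z=-\nabla_\Gamma\log\det^+H(z)$ with $z(0)=\zeta_0$.

1. For every $Q\ge2$, as $t\to0$, the vector $t^{-2}(\zeta(t)-\zeta_0)$ converges in law to a vector with mean $-(1-\frac1Q)\frac{\sigma^2}{16}\nabla_\Gamma\log\det^+H(\zeta_0)$. If this mean is nonzero, the limit is almost surely nonzero.
2. If $z$ exists on $[0,\sigma^2t_0^2/16]$, then $\sup_{t\le t_0}\|\zeta(t)-z(\sigma^2t^2/16)\|\to0$ in probability as $Q\to\infty$.

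**Speedup and its limit.** To compare all averaging schedules, let each worker run (1) sequentially, in lock step with the others. A *schedule* consists of deterministic integers with $l_0=0$, $l_{j-1}\le k_j\le l_j$ and $l_{j-1}<l_j$. Snapshot $j$ is taken after step $k_j$, and its correction is added after step $l_j$ and before the next snapshot.

The schedule is *blocking* if $k_j=l_j$ for all $j$. This includes minibatch SGD, local SGD, post-local SGD [3] and the quadratic synchronization rule [9]. Write $\bar x(k)$ for the average model after $k$ steps.

**Theorem 4.3.** Let the assumptions of Section 2 hold, and fix a small enough $r>0$. In the lock-step model, let $p(T)=\mathbb P[\max_{k\le T}\|\bar x(k)-\zeta_0\|\ge r]$.

1. For all small $\alpha$ and every blocking schedule, $p(T)\le c_rQ\alpha^2T$, where $c_r$ does not depend on $Q$ or the schedule.
2. For every fixed $c>0$, $p(\alpha^{-3/2+c})\to0$ uniformly over all schedules.

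Theorem 4.1 covers lock-step schedules with $k_j=l_{j-1}$ and round lengths as in Assumption 4.1. Under label noise with $\nabla_\Gamma\log\det^+H(\zeta_0)\ne0$, Corollary 4.2 therefore shows that the exponent $3/2$ is attained, already with two workers.

## 5 Related Work

The drift of label-noise SGD was identified by Blanc et al. [4] and studied further by Damian et al. [5]. Li et al. [6] obtained its limit over $\alpha^{-2}$ steps using the theory of Katzenberger [7]. The operator $V$ appears in their work, as does the log-determinant, which arises there from isotropic noise.

The closest results are those of Gu et al. [8, 9] for blocking local SGD. In all these limits, the normal fluctuations equilibrate and average out. In (3), they persist as state variables.

Corrections that preserve local progress during communication appear in CoCoD-SGD [10], and in related forms in [11, 12]. Zhu et al. [13] connected disagreement in decentralized SGD with sharpness-aware minimization. Wang and Johansson [14] maintain disagreement deliberately to find flatter minima, and Dimlioglu et al. [15] relate it to sharp directions. We know of no earlier long-time limit along $\Gamma$ for non-blocking averaging.

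Faster flattening can also come from changing the optimizer, for example by tuning momentum with the step size [16]. Period-two oscillations reduce sharpness at the edge of stability [17]. Our oscillation has a similar effect, but is caused by communication and fed by noise.

Lemma 4.1 combines the elastic consistency viewpoint [18] with the ordering of Leblond et al. [19]. We do not use the convergence theorem of [1].

## 6 Generalization Discussion

Flatness alone does not imply generalization, so we analyze one problem completely. It uses the quadratic parameterization of [6, 20].

An input $u\in\mathbb R^d$ has independent coordinates uniform on $[1,2]$, and its label is $u[1]$. The model predicts $\sum_ex[e]^2u[e]$. Let $\mathcal R(x)$ be its mean squared test error.

Three training inputs form the rows of $X\in\mathbb R^{3\times d}$, whose columns are $a_1,\dots,a_d$. The training loss is $f(x)=\frac16\|Xx^{\odot2}-a_1\|^2$, where $x^{\odot2}$ is the entrywise square. Each stochastic gradient uses one random example, with its label perturbed by an independent uniform $\pm\sigma$.

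We start from the maximum-entropy interpolant. This is the positive $\zeta_0$ with $f(\zeta_0)=0$ and $\zeta_0[e]^2=d^{-1}\exp\langle\lambda,a_e\rangle$ for some $\lambda\in\mathbb R^3$. Gradient flow from the uniform vector $d^{-1/2}(1,\dots,1)$ preserves this exponential form.

**Theorem 6.1.** With probability tending to one over the training set as $d\to\infty$, the point $\zeta_0$ exists and the following hold.

1. For every $Q\ge3$ and $\varepsilon>0$ there is a $t_0$ such that, under Assumption 4.1 and for all small $\alpha$, LAP-SGD satisfies $\min_{j\le t_0/\sqrt\alpha}\mathcal R(\bar x_j)\le\varepsilon$ with probability at least $1-\varepsilon$.
2. For fixed $Q$, any blocking schedule and $T=o(\alpha^{-2})$, we have $\min_{k\le T}\mathcal R(\bar x(k))\ge1/13$ with probability tending to one as $\alpha\to0$.
3. For every convex nondecreasing $C^1$ function $\Psi$, the gradient flow of $\operatorname{tr}\Psi(H)$ on $\Gamma$ from $\zeta_0$ has $\mathcal R\ge1/13$ throughout its existence.

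Part 3 includes the label-noise limit flows of SGD [6] and local SGD [8], so running those flows longer does not close the gap. That log-determinant penalties favor sparsity is familiar from sparse Bayesian learning [21]. The horizon $t_0$ and the required step size may depend on $d$ and on the training set. The proof is in Appendix B.

## 7 Conclusion

When communication is slow, in-place averaging keeps recreating the disagreement that local training has just removed. This shortens the time scale of implicit bias from $\alpha^{-2}$ to $\alpha^{-3/2}$, up to logarithms, and it changes the direction of the bias.

The results are asymptotic. They do not cover momentum or the partial gradients of LPP-SGD [1], and we do not claim that the experiments in [1] satisfy Assumption 4.1. They establish the benefit proposed there in a regime where it can be computed exactly.

## Appendix A: Convergence Theory

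**Iteration order.** Order all minibatches first by round and then by the time of drawing. Correction $j$ depends only on minibatches of rounds up to $j$ that were drawn before it was computed. Hence each $v_{j,k}^q$ is a function of earlier minibatches. The errors $\xi=\tilde\nabla f(v)-\nabla f(v)$ are thus martingale differences with conditional covariance $\Sigma(v)$. All $w_{j,0}^q$ are measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the rounds before $j$.

*Proof of Lemma 4.1.* The vectors $s_j^q$ and $w_{j,0}^q$ contain the same corrections. They can differ only through gradient updates that overlap the averaging operation ending with snapshot $j$. There are at most $\tau$ such updates. Each contributes a coordinate restriction of a vector of norm at most $\alpha M$.

The same argument bounds the contribution of gradient updates to $v_{j,k}^q-w_{j,k}^q$. A correction contributes only if its writing overlaps iteration $(j,k)$. Corrections after $j$ have not begun when that minibatch is drawn. Overlap with a correction before $j-1$ would imply overlap with all $K_{j-1}^q>\tau$ iterations of round $j-1$. Finally, at most $2\tau$ iterations overlap the writing of corrections $j-1$ and $j$. ∎

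### A.1 The Proof Overview

We first expand a stretch of SGD near $\Gamma$ to second order. Applied to one round, this expansion is an Euler step for (3) with error $o(\sqrt\alpha)$. Applied to the difference of two workers, it gives the energy inequality behind the second part of Theorem 4.3.

**Localization.** Each argument takes place near a compact set $\mathcal Z'\subset\Gamma$. Multiply $f$ and the noise by a smooth compactly supported function equal to one near $\mathcal Z'$. We may then assume that the stochastic gradients, and the derivatives of $f$ and $\Sigma$, are globally bounded. On the events we use, all gradients are evaluated where nothing has changed.

Let $\mu>0$ bound the nonzero eigenvalues of $H$ from below on $\mathcal Z'$, and put $A=I-\alpha H$. For small $\alpha$, uniformly in $\zeta\in\mathcal Z'$,

$$\tfrac12I\preceq A\preceq I,\qquad AP=P,\qquad\|A^kN\|\le e^{-\alpha\mu k},\qquad\pi(\zeta+u)=\zeta+Pu+O(\|u\|^2).$$

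An event has *overwhelming probability* if it fails with probability smaller than every power of $\alpha$. Consider a sum of $O(k)$ terms $\alpha M_s\xi_s$ with predictable matrices $M_s=O(1)$. By the Azuma–Hoeffding inequality, its norm is at most $\alpha\sqrt k\log(1/\alpha)$ with overwhelming probability. Its second and fourth moments are $O(\alpha^2k)$ and $O(\alpha^4k^2)$.

### A.2 Two Lemmas

**Lemma A.1.** Let $\zeta\in\mathcal Z'$, $K=\tilde O(1/\alpha)$, and $w_{k+1}=w_k-\alpha(\nabla f(w_k)+\xi_k+\chi_k)$. Put

$$y_k=w_k-\zeta,\qquad Z_k=-\alpha\sum_{s<k}A^{k-1-s}\xi_s,\qquad\kappa=\alpha\sum_{s<K}\|\chi_s\|.$$

Suppose $\|y_0\|=O(\alpha^{1/4})$, and that $\kappa$ and $\max_{k\le K}\|Z_k\|$ are $\tilde O(\alpha^{1/2})$. Then, for $k\le K$,

$$y_k=A^ky_0+\tilde O(\alpha^{1/2}),\tag{4}$$

$$y_k=A^ky_0+Z_k-\frac\alpha2\sum_{s<k}A^{k-1-s}\nabla^3f[A^sy_0,A^sy_0]+\tilde O(\alpha^{7/4}k)+O(\kappa).\tag{5}$$

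*Proof.* Let $\psi_s=\nabla f(w_s)-Hy_s=\frac12\nabla^3f[y_s,y_s]+O(\|y_s\|^3)$. Unrolling the recursion gives

$$y_k=A^ky_0+Z_k-\alpha\sum_{s<k}A^{k-1-s}(\psi_s+\chi_s).\tag{6}$$

Suppose $\|y_s\|\le\|y_0\|+\alpha^{1/4}$ for all $s<k$. Then $\psi_s=O(\alpha^{1/2})$, so (6) gives (4) at $k$, and hence the same bound on $\|y_k\|$. This proves (4) by induction. It follows that $\psi_s=\frac12\nabla^3f[A^sy_0,A^sy_0]+\tilde O(\alpha^{3/4})$. Substituting in (6) gives (5). ∎

**Lemma A.2.** System (3) has a unique solution up to a lifetime $t_*$. If $t_*<\infty$, then $\zeta$ exits every compact subset of $\Gamma$ before $t_*$. Each $B^q$ is normal to $\Gamma$. Under label noise,

$$C(t)=\Theta(t)\hat C(t)\Theta(t)^\top,\qquad\hat C(t)=\frac{\sigma^2}{2Q}\sum_{i=1}^{Q-1}\gamma^i(t)\gamma^i(t)^\top,\tag{7}$$

where $\Theta(t)\in\mathbb R^{d\times m}$ is a continuous orthonormal frame of the normal space, and the $\gamma^i$ are independent standard Brownian motions in $\mathbb R^m$.

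*Proof.* The square root of a $C^2$ positive semidefinite matrix field is locally Lipschitz [22, Theorem 5.2.3]. All coefficients of (3) are therefore locally Lipschitz. Since $V$ is tangent to $\Gamma$, a unique maximal solution exists.

Let $\dot\Theta=\dot N\Theta$, with $\Theta(0)$ an orthonormal normal frame. Differentiating $N^2=N$ gives $N\dot NN=0$. For $Y=\Theta$ or $Y=B^q$, we obtain $d(PY)=-N\dot N(PY)\,dt$, so $PY=0$. Consequently $\Theta^\top\dot N\Theta=0$ and $\Theta^\top\dot NB^q=0$, which give

$$\Theta^\top\Theta=I,\qquad d(\Theta^\top B^q)=\Theta^\top S^{1/2}(dW^q-d\bar W).$$

Thus $B^q$ cannot explode while $\zeta$ stays in a compact set.

Under label noise, $S=\sigma^2N/2$. By Lévy's characterization, the processes $\beta^q=\int\Theta^\top dW^q$ are independent Brownian motions, which we continue independently after $t_*$. We have $\Theta^\top B^q=\sigma(\beta^q-\bar\beta)/\sqrt2$. An orthogonal change of basis in $\mathbb R^Q$ gives (7). ∎

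### A.3 Proof of the Main Convergence Theorem

Let $\mathcal Z'$ be a compact neighborhood of $\mathcal Z$ in $\Gamma$. Choose $R$ so that $\max_q\|B^q\|\le R-1$ on $[0,t_0\wedge t_{\mathcal Z}]$ with probability at least $1-\varepsilon/3$. Define

$$\zeta_j=\pi(\bar x_j),\qquad B_j^q=(-1)^j\alpha^{-1/4}N(\zeta_j)\delta_j^q,\qquad\Lambda=\sqrt{\alpha\bar K}\,\log(1/\alpha).$$

Note that $\Lambda\to\infty$ and $\Lambda=\tilde O(1)$.

**Regular and good rounds.** Round $j$ is *regular* if, for all $q$,

$$\zeta_j\in\mathcal Z',\qquad\|B_j^q\|\le R,\tag{8}$$

$$\|\bar x_j-\zeta_j\|\le5\Lambda\sqrt\alpha,\qquad\|P(\zeta_j)\delta_j^q\|\le5\Lambda\sqrt\alpha.\tag{9}$$

Round $0$ is regular. A regular round is *good* if all its sums $Z_k$, formed at $\zeta=\zeta_j$, have norm at most $\Lambda\sqrt\alpha$. Given $\mathcal F_j$, this has overwhelming probability.

Assume that rounds $0,\dots,j$ are regular and good. Unlabelled matrices are evaluated at $\zeta_j$.

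**Step 1: one worker.** Drop the indices $j,q$, and apply Lemma A.1 to (2) with $\chi_k=\nabla f(v_k)-\nabla f(w_k)$. By regularity and Lemma 4.1, the two relevant corrections are $O(\alpha^{1/4})$. Hence $\kappa=\tilde O(\alpha\tau)=\tilde O(\alpha^{4/5})$. Moreover,

$$Py_0=P\delta,\qquad y_0=N\delta+\tilde O(\alpha^{1/2}).$$

For the tangent part, apply $P$ to (5) and replace $y_0$ by $N\delta$ in the quadratic term. This costs $\tilde O(\alpha^{3/4})$. For nonzero eigenvalues $\lambda,\lambda'$ of $H$, Assumption 4.1 gives

$$\alpha\sum_{s<K}(1-\alpha\lambda)^s(1-\alpha\lambda')^s=\frac1{\lambda+\lambda'}+O(\alpha).$$

Therefore $Py_K=P\delta+V[\delta\delta^\top]+PZ_K+\tilde O(\alpha^{3/4})$.

For the normal part we need a smaller error. By (4), $\|\psi_s\|\le O(e^{-2\alpha\mu s}\alpha^{1/2})+\tilde O(\alpha)$. Also,

$$e^{-\alpha\mu(K-1-s)}e^{-2\alpha\mu s}\le e^{-\alpha\mu(K-1)}\le\alpha.$$

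Thus (6) gives $Ny_K=NZ_K+\tilde O(\alpha^{4/5})$. Writing $Z^q$ for the final sum $Z_K$ on worker $q$, we have shown

$$w_{j,K_j^q}^q=\zeta_j+P\delta_j^q+u^q,\qquad u^q=V[\delta_j^q(\delta_j^q)^\top]+Z^q+r^q,\tag{10}$$

with $Pr^q=\tilde O(\alpha^{3/4})$ and $Nr^q=\tilde O(\alpha^{4/5})$. In particular, $\|u^q\|\le2\Lambda\sqrt\alpha$.

**Step 2: the correction.** The corrections sum to zero, and $\Delta_j^q=-\delta_j^q+O(\alpha^{4/5})$ by Lemma 4.1. Hence

$$\bar x_{j+1}=\zeta_j+\bar u,\qquad\delta_{j+1}^q=-N\delta_j^q+u^q-\bar u+O(\alpha^{4/5}).\tag{11}$$

It follows that $\zeta_{j+1}=\zeta_j+P\bar u+\tilde O(\alpha)$ and $N(\zeta_{j+1})=N+DN[P\bar u]+\tilde O(\alpha)$. Therefore

$$\|\bar x_{j+1}-\zeta_{j+1}\|\le2\Lambda\sqrt\alpha,\qquad\|P(\zeta_{j+1})\delta_{j+1}^q\|\le4\Lambda\sqrt\alpha+\tilde O(\alpha^{3/4}),$$

so (9) holds at $j+1$.

Put $C_j=\frac1Q\sum_qB_j^q(B_j^q)^\top$. Apply $N(\zeta_{j+1})$ to the second identity in (11), and use $NV=0$. Together with (10), this yields

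$$\begin{aligned}\zeta_{j+1}-\zeta_j&=\sqrt\alpha\,V[C_j]+P\bar Z+\tilde O(\alpha^{3/4}),\\ B_{j+1}^q-B_j^q&=\sqrt\alpha\,DN[V[C_j]]B_j^q+DN[P\bar Z]B_j^q\\&\qquad+(-1)^{j+1}\alpha^{-1/4}N(Z^q-\bar Z)+\tilde O(\alpha^{11/20}).\end{aligned}\tag{12}$$

Both remainders are $o(\sqrt\alpha)$.

**Step 3: the noise.** We now condition on $\mathcal F_j$ only. The $Z^q$ are centered and mutually uncorrelated, with second moments $\tilde O(\alpha)$ and fourth moments $\tilde O(\alpha^2)$. In a good round, all vectors read lie within $O(\alpha^{1/4})$ of $\zeta_j$. Consequently,

$$\alpha^{-1}\operatorname{Cov}(NZ^q)=\alpha\sum_{s<K}A^{K-1-s}N\,\mathbb E[\Sigma(v_s)]\,NA^{K-1-s}=S(\zeta_j)+o(1).$$

The terms $\alpha^{-1/4}N(Z^q-\bar Z)$ thus have covariances $\sqrt\alpha\,(\mathbf 1_{q=q'}-1/Q)S+o(\sqrt\alpha)$. These match the increments of (3) over time $\sqrt\alpha$. The terms containing $P\bar Z$ contribute $\tilde O(\alpha^{3/4})$ to the covariance, cross terms included. All noise terms in (12) have fourth moments $\tilde O(\alpha)$.

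**Step 4: the limit.** We use the following case of [23, Theorem 7.4.1]. Let $b,G$ be bounded and Lipschitz. Suppose adapted processes with a fixed initial point satisfy

$$Y_{j+1}=Y_j+hb(Y_j)+\eta_j+o(h),$$

where, given the past, $\eta_j$ has mean zero, covariance $hGG^\top(Y_j)+o(h)$ and fourth moment $o(h)$, with all errors uniform. Then $Y_{\lfloor t/h\rfloor}$ converges in law as $h\to0$ to the solution of $dY=b(Y)dt+G(Y)dW$.

Extend the coefficients of (3) from the compact set (8) to bounded Lipschitz functions. Define $Y_j$ by (12) while the rounds are regular and good. In the first regular round that is not good, use (12) without its remainders. After that round, or once (8) fails, continue with the Euler scheme of the extended equation, driven by independent signs.

Steps 2 and 3 verify the hypotheses with $h=\sqrt\alpha$. The limit has continuous paths. By the Skorokhod representation, we can therefore couple the two processes so that their uniform distance on $[0,t_0]$ tends to zero in probability.

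By the choice of $R$ and $\mathcal Z'$, with probability at least $1-\varepsilon/3$ the limit solves (3) and satisfies (8) with a fixed margin up to time $t_0\wedge t_{\mathcal Z}$. Off a further event of probability $o(1)$, induction shows that all the corresponding rounds are regular and that $Y_j=(\zeta_j,B_j^1,\dots,B_j^Q)$. The three claims now follow from (9) and $\nabla f(\zeta_j)=0$. ∎

### A.4 Proof of Corollary 4.2

Let $H^+$ be the pseudoinverse of $H$. Since $H$ has constant rank, the derivative of $\log\det^+H$ along $\Gamma$ is $\operatorname{tr}(H^+dH)$. Hence

$$V[N]=-\tfrac14P\nabla^3f[H^+]=-\tfrac14\nabla_\Gamma\log{\det}^+H.\tag{13}$$

By (7), continuity and Brownian scaling, $t^{-2}(\zeta(t)-\zeta_0)$ converges in law to

$$V_{\zeta_0}\Big[\Theta(0)\int_0^1\hat C(s)\,ds\;\Theta(0)^\top\Big].$$

Its mean follows from (13) and $\mathbb E\hat C(s)=(1-1/Q)\sigma^2sI/2$. If the mean is nonzero, the component along it is a nonzero Gaussian quadratic form, and so has no atom at zero. This proves part 1.

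As $Q\to\infty$, Doob's inequality gives $\sup_{t\le t_0}\|\hat C(t)-\sigma^2tI/2\|\to0$ in probability. In a compact neighborhood of the path of $z$, we thus have $\dot\zeta=-\frac{\sigma^2t}8\nabla_\Gamma\log\det^+H(\zeta)$ up to an error that tends to zero uniformly, in probability. Gronwall's inequality proves part 2. ∎

### A.5 Proof of Theorem 4.3

We use the following standard facts [6, 24, 25]. Gradient flow from any $x$ near $\zeta_0$ converges to a point $\Phi(x)\in\Gamma$. The map $\Phi$ is $C^2$ and satisfies $D\Phi\,\nabla f=0$. On $\Gamma$, it is the identity and $D\Phi=P$.

Take $r$ small enough that these facts hold on the closed ball of radius $3r$ about $\zeta_0$, and that the minimizers of $f$ in this ball are exactly its points in $\Gamma$. Let $\mathcal Z'$ be this set of minimizers. Define

$$\mathcal E(x)=\|\Phi(x)-\zeta_0\|^2+f(x)-f(\zeta_0).$$

On the ball, $\mathcal E$ is nonnegative and $C^2$, vanishes only at $\zeta_0$, and satisfies $\langle\nabla\mathcal E,\nabla f\rangle\ge0$. An SGD step therefore raises its expectation by at most $O(\alpha^2)$.

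**Part 1: blocking schedules.** Stop at the first gradient step that takes some worker to distance at least $r$ from $\zeta_0$. For two workers at $x,x'$, put $u=\Phi(x)-\Phi(x')$ and $z=N(\zeta_0)(x-x')$. Before stopping,

$$u=P(\zeta_0)(x-x')+O(r\|x-x'\|),$$

$$\nabla f(x)-\nabla f(x')=H(\zeta_0)(x-x')+O(r\|x-x'\|).$$

For small $r$, these imply

$$\|x-x'\|\le2(\|u\|+\|z\|),\qquad\langle z,\nabla f(x)-\nabla f(x')\rangle\ge\tfrac\mu2(\|z\|^2-\|u\|^2).$$

Let $\phi_n,\theta_n$ be the expectations of $\|u\|^2,\|z\|^2$ taken $n$ steps after an averaging, restricted to the event that we have not stopped. Both vanish at $n=0$. Taylor expansion and $D\Phi\nabla f=0$ give, for a constant $c_1$,

$$\phi_{n+1}\le\phi_n+c_1\alpha^2,\qquad\theta_{n+1}\le(1-\alpha\mu)\theta_n+\alpha\mu\phi_n+c_1\alpha^2.$$

By induction, both are at most $c_1\alpha^2n$.

An averaging raises $\sum_q\mathcal E(x^q)$ by at most $O(\sum_q\|x^q-\bar x\|^2)$, because the linear terms cancel. After a period of $n$ steps, this is $O(Q\alpha^2n)$ in expectation. The stopped sum therefore has expectation $O(Q\alpha^2T)$ at time $T$. On stopping, it exceeds a positive constant depending on $r$. Markov's inequality completes part 1.

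**Part 2: all schedules.** We may take $c<1/2$. Put

$$T=\lfloor\alpha^{-3/2+c}\rfloor,\qquad\epsilon=\alpha^{1/4+c/4},\qquad K_0=\lceil\alpha^{-1}\log^2(1/\alpha)\rceil.$$

A *cycle* runs from just after one correction, or from time zero, to just after the next correction. Corrections do not change the mean, so we may assume that a cycle ends at $T$. Call a cycle *regular* if at its start

$$\|\bar x-\zeta_0\|<r,\qquad\operatorname{dist}(\bar x,\Gamma)\le\epsilon,\qquad\max_{q,q'}\|x^q-x^{q'}\|\le\epsilon.\tag{14}$$

*Expansion within a cycle.* Condition on the start of a regular cycle, and evaluate all matrices at $\zeta=\pi(\bar x)$. Take two workers starting at $\zeta+y$ and $\zeta+y'$. Let $p_k$ be their difference after $k$ steps, let $p=p_0$, and write $k'=k\wedge2K_0$. We claim that, with overwhelming probability,

$$p_k=A^{k'}p-F_{k'}+\eta_k+\tilde O(\alpha^{7/4}k),\qquad F_k=\alpha\sum_{s<k}A^{k-1-s}E_sA^sp.\tag{15}$$

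Here $E_s=\frac12\nabla^3f[A^s(y+y'),\cdot\,]$ has norm $O(\epsilon)$, and $\eta_k$ is a martingale sum of $O(k)$ terms as in Section A.1.

For $k\le2K_0$, this is the difference of two copies of (5). For larger $k$, note first that (4) puts each worker within $\tilde O(\alpha^{1/2})$ of $\Gamma$ after $K_0$ steps. Split $[K_0,k]$ into windows with lengths in $[K_0,2K_0]$. In each window, apply (5) at the projection of its starting point. The initial displacement is then normal, so

$$x_{\rm end}=\pi(x_{\rm start})+Z+\tilde O(\alpha^{3/4}),\qquad\pi(x_{\rm end})=\pi(x_{\rm start})+PZ+\tilde O(\alpha^{3/4}),$$

with $P$ and $Z$ belonging to that window. Summing shows that, for every $k\ge2K_0$, the worker's position $x_k$ equals $\pi(x_{K_0})$ plus a martingale sum plus $\tilde O(\alpha^{7/4}k)$. To define this sum on all outcomes, set its coefficients to zero after any window whose noise bound fails. Subtracting the case $k=2K_0$ proves (15).

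Both $\alpha\sqrt T$ and $\alpha^{7/4}T$ are polynomially smaller than $\epsilon$. Induction over the windows therefore also keeps every worker within $O(\epsilon)$ of $\zeta$ throughout the cycle.

*Energy inequality.* Let the cycle have length $l$, with its snapshot after $g\le l$ steps. After the correction, the difference is $p^+=p_l-p_g$. Put $D=A^{g'}-A^{l'}$, so that $0\preceq D\preceq I$.

We have $\|F_k\|=O(\alpha k\epsilon\|p\|)$, $\alpha l'=\tilde O(1)$ and $\epsilon^4\le\alpha$. The failure event of (15) is negligible, since all quantities are polynomially bounded. Hence

$$\mathbb E\|p^+\|^2\le\|Dp\|^2+2|\langle Dp,F_{g'}\rangle|+2|\langle Dp,F_{l'}\rangle|+\tilde O(\alpha^2l).$$

Let $\omega=\langle p,(I-D)p\rangle$. Diagonalizing $A$, and using $DP=0$, gives

$$\|Dp\|^2\le\|p\|^2-\omega,\qquad\omega\ge(1-e^{-\alpha\mu g'})\|p\|^2,\qquad\omega\ge\|A^{l'/2}p\|^2.$$

By the second inequality, $|\langle Dp,F_{g'}\rangle|=O(\alpha g'\epsilon\|p\|^2)\le\omega/4$ for small $\alpha$. Next,

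$$\langle Dp,F_{l'}\rangle=\alpha\sum_{s<l'}\langle DA^{l'-1-s}p,\,E_sA^sp\rangle.$$

In each term, one of the two exponents is at least $(l'-1)/2$. By the third inequality, the sum is $O(\alpha l'\epsilon^2\sqrt\omega)$, which is at most $\omega/4+\tilde O(\alpha^2l)$. We conclude that

$$\mathbb E\|p^+\|^2\le\|p\|^2+\tilde O(\alpha^2l).\tag{16}$$

*Conclusion.* Let $\nu$ be the start of the first irregular cycle, or $T$ if there is none. Summing (16) shows that each squared pairwise distance at $\nu$ has expectation $\tilde O(\alpha^2T)=o(\epsilon^2)$. The third condition in (14) thus holds at $\nu$ with probability $1-o(1)$.

Before $\nu$, the linear terms cancel in the average gradient, so with overwhelming probability

$$\bar x(k+1)=\bar x(k)-\alpha\big(\nabla f(\bar x(k))+\bar\xi_k+O(\epsilon^2)\big).$$

Apply (4) on consecutive windows of length $K_0$, each at the projection of its starting point. This gives $\operatorname{dist}(\bar x(k),\Gamma)=\tilde O(\alpha^{1/2})=o(\epsilon)$ up to $\nu$, which is the second condition.

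Finally, stop also when the mean reaches distance $r$ from $\zeta_0$. The expected stopped value of $\mathcal E(\bar x)$ is $O((\alpha^2+\alpha\epsilon^2)T)=o(1)$. So the mean reaches that distance by time $\nu$ with probability $o(1)$.

With probability $1-o(1)$, all three conditions therefore hold at $\nu$, which forces $\nu=T$, and the mean has stayed in the ball throughout. No constant depended on the schedule. ∎

## Appendix B: Proof of Increased Generalization Accuracy

### B.1 The Interpolation Manifold

Almost surely, any three columns of $X$ are linearly independent, and $\rho:=X_{11}<2$. Let $\mathbf e_1$ be the first coordinate vector, and put $\Gamma=\{f=0\}\setminus\{\pm\mathbf e_1\}$.

If an interpolant $x$ has at most two nonzero entries, then $x^{\odot2}-\mathbf e_1\in\ker X$ has at most three, so $x=\pm\mathbf e_1$. The Jacobian $J=2X\operatorname{diag}(x)$ therefore has rank three on $\Gamma$. The assumptions of Section 2 hold with $H=J^\top J/3$ and $\Sigma=\sigma^2H$.

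All entries of $X$ are at least one, so every interpolant satisfies $\|x\|^2\le\rho$. In particular, $\Gamma\cup\{\pm\mathbf e_1\}$ is compact. Also,

$$\mathcal R(\pm\mathbf e_1)=0,\qquad\mathcal R(x)\ge\tfrac1{12}\|x^{\odot2}-\mathbf e_1\|^2.\tag{17}$$

With probability tending to one, $a_1$ lies in the interior of the convex hull of the other columns. The polytope $\{w\ge0:Xw=a_1\}$ then contains a strictly positive point. Minimizing $\sum_e(w[e]\log(d\,w[e])-w[e])$ over it produces $\zeta_0^{\odot2}$.

### B.2 Non-blocking Averaging

We first compute $V$ at $x\in\Gamma$. Write a normal vector as $b=J^\top h$. Then $b_s:=e^{-sH}b=J^\top h_s$, where $h_0=h$ and $\dot h_s=-Jb_s/3$. For a tangent vector $v$, differentiating $f$ gives

$$\langle\nabla^3f[b_s,b_s],v\rangle=\frac43\sum_e\langle a_e,Jb_s\rangle\,b_s[e]\,v[e]=-4\sum_ex[e]v[e]\,\frac d{ds}\langle a_e,h_s\rangle^2.$$

Integrating over $s$,

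$$\langle V_x[bb^\top],v\rangle=-2\sum_ex[e]v[e]\langle a_e,h\rangle^2.\tag{18}$$

Let $\mathcal L(x)=\frac12\|x\|^2-\log|x[1]|$, which is at least $\frac12$. Up to constants, this is the relative entropy from $\mathbf e_1$ to $x^{\odot2}$, the usual potential of mirror descent. Its gradient $x-\mathbf e_1/x[1]$ is tangent, because $J\nabla\mathcal L=2(Xx^{\odot2}-a_1)=0$.

Use this gradient in (18), together with $\|b\|^2=4\sum_ex[e]^2\langle a_e,h\rangle^2$ and $\langle x,b\rangle=2\langle a_1,h\rangle$. We get

$$\langle\nabla\mathcal L,V_x[bb^\top]\rangle=-\tfrac12\big(\|b\|^2-\langle x,b\rangle^2\big).$$

By (7) and $\|\zeta\|^2\le\rho$, the solution of (3) satisfies

$$\mathcal L(\zeta(t))\le\mathcal L(\zeta_0)-\tfrac12\mathcal I(t),\qquad\mathcal I(t)=\int_0^t\big(\operatorname{tr}\hat C-\rho\|\hat C\|_{\rm op}\big)ds.\tag{19}$$

This bound also prevents $\zeta[1]$ from reaching zero, so it holds for all $t<t_*$.

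Since $Q\ge3$, the sum (7) has at least two terms. Suppose $\gamma^1(s)=(s,0,0)$, $\gamma^2(s)=(0,s,0)$, and the other paths vanish. Then the integrand in (19) is $\sigma^2(2-\rho)s^2/(2Q)$, which is positive for $s>0$. Wiener measure has full support, so $\mathbb P[\mathcal I(1)>\theta]>0$ for some $\theta>0$.

The scaling $\gamma\mapsto\gamma(4\,\cdot)/2$ is ergodic, being a time shift of the stationary Ornstein–Uhlenbeck process $e^{-u/2}\gamma(e^u)$. Hence $\mathcal I(4^n)>16^n\theta$ infinitely often, almost surely. As $\mathcal L\ge\frac12$, inequality (19) forces $t_*<\infty$.

By Lemma A.2, $\zeta$ therefore almost surely exits the compact set $\mathcal Z=\{x\in\Gamma:\mathcal R(x)\ge\varepsilon/2\}$ in finite time. We may assume $\zeta_0\in\mathcal Z$, since otherwise there is nothing to prove. Choose $t_0$ with $\mathbb P[t_{\mathcal Z}\le t_0]\ge1-\varepsilon/2$. Theorem 4.1 and the continuity of $\mathcal R$ give part 1 of Theorem 6.1.

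### B.3 Blocking Averaging and Convex Penalties

The nonzero eigenvalues of $H$ are those of $G=\frac43\sum_ex[e]^2a_ea_e^\top$. Normal vectors have entries of the form $x[e]\langle\lambda,a_e\rangle$. Along the gradient flow of $\operatorname{tr}\Psi(H)$, we thus have

$$\frac d{dt}\log x[e]^2=-a_e^\top M_ta_e+\langle\lambda_t,a_e\rangle,\qquad M_t=\tfrac{16}3\Psi'(G)\succeq0.$$

The matrix $G$ has positive entries, so its top unit eigenvector $v$ can be taken nonnegative. Then $\langle a_1,v\rangle\ge1$. Since $\Psi'$ is nondecreasing, $a_1^\top M_ta_1\ge\|M_t\|_{\rm op}$.

Fix a time $t$, and put $M=\int_0^tM_s\,ds$ and $\beta=\int_0^t\|M_s\|_{\rm op}\,ds$. For some $\lambda\in\mathbb R^3$,

$$x[e]^2=d^{-1}\exp\varphi(a_e),\qquad\varphi(a)=-a^\top Ma+\langle\lambda,a\rangle,\qquad\|M\|_{\rm op}\le\beta\le a_1^\top Ma_1.$$

Let $g=\nabla\varphi(a_1)$ and $r_d=(8\log2d)^{-1/2}$. Let $\mathcal B$ be the ball of radius $r_d$ centered at $a_1+r_dg/\|g\|$, choosing any direction if $g=0$. For $a_1+u\in\mathcal B$,

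$$\varphi(a_1+u)-\varphi(a_1)\ge\langle g,u\rangle-\beta\|u\|^2\ge\Big(\frac{\|g\|}{2r_d}-\beta\Big)\|u\|^2.$$

We claim that the right side is at least $-1$. If $\beta\le2\log2d$, this follows from $\|u\|\le2r_d$. Otherwise, since $x[1]^2\le2$ gives $\varphi(a_1)\le\log2d$,

$$\langle g,a_1\rangle=\varphi(a_1)-a_1^\top Ma_1\le-\beta/2.$$

As $\|a_1\|\le\sqrt{12}$, we get $\|g\|\ge\beta/7$. The right side is then nonnegative once $r_d\le1/14$.

With probability tending to one, $a_1$ is at distance at least $2r_d$ from the boundary of $[1,2]^3$, and every ball of radius $r_d$ inside this cube contains at least $\sqrt d$ columns. The latter follows from a Chernoff bound on a grid of $O(r_d^{-3})$ cells of side at most $r_d/2$. This event does not depend on $\Psi$ or $t$.

On this event, at least $\sqrt d$ indices satisfy $x[e]^2\ge x[1]^2/3$. Since $\|x\|^2\le2$, we obtain $x[1]^2\le6/\sqrt d$. By (17), for large $d$,

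$$\mathcal R(x)\ge\tfrac1{12}\big(1-6/\sqrt d\big)^2>\tfrac1{13}.$$

This proves part 3. The case $t=0$ gives $\mathcal R(\zeta_0)>1/13$, so part 2 follows from the first part of Theorem 4.3 with $r$ small enough. ∎
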